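\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{convention}{Convention}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\F{\mathcal{F}}
\def\d{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\tw{\widetilde w}
\def\tv{\widetilde v}
\def\ty{\widetilde y}
\def\tz{\widetilde z}

\begin{document}

\title{Persistence of positivity for delay geometric Brownian motion with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability that the solution of $\mathrm{d}w=-w(t-\tau)\d t+\sigma w(t-\tau)\d B_t$
with positive constant initial datum has no zero up to a large time.
For each fixed delay and small $\sigma$ we give two-sided bounds on the exponential rate at which this probability decays.
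The rate is exponentially small in $\sigma^{-2}$ for $\tau<1/e$ and of order $\sigma^{2/3}$ for $\tau=1/e$.
For every $\tau>1/e$ it is of order $1/\sigma$, up to a power of $|\log\sigma|$.
This is far below the order $\sigma^{-2}$ suggested by small-noise large deviations.
In the last regime, paths conditioned to stay positive shrink on average by a factor $\sigma$ per delay interval, again up to logarithms.
The main tools are a negative moment bound, a pathwise oscillation estimate,
and a branching construction of positive approximate solutions.
\end{abstract}

\maketitle

\textbf{2020 MR Subject Classification}: 34K11, 34K50, 60F10, 60H10

\section{Introduction}\label{sec:intro}

A basic reason for modelling prices or populations by geometric Brownian motion is that it never changes sign.
This property is lost when the drift and the volatility react with a delay $\tau>0$, as in the It\^o equation
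\begin{equation}\label{eq:0}
   \mathrm{d}w(t)=-\lambda w(t-\tau)\d t+\sigma w(t-\tau)\d B_t,\qquad \lambda,\sigma>0 .
\end{equation}
Equation \eqref{eq:0} also arises from a flocking model with noise and delay \cite{EHS}.
Here we estimate the probability that its solution nevertheless stays positive for a long time.

Without noise, positivity is decided by a classical threshold \cite{GL}. For
\begin{equation}\label{eq:u}
   \dot u(t)=-\lambda u(t-\tau)
\end{equation}
there are two cases:
\begin{itemize}
\item If $\lambda\tau\le 1/e$, a positive constant initial datum gives a positive solution.
\item If $\lambda\tau>1/e$, every solution has arbitrarily large zeros.
\end{itemize}
This raises two questions about \eqref{eq:0} with small $\sigma$.
How unlikely is it that the noise prevents the oscillation in the second case?
And at what rate does it destroy positivity in the first?

The first question has an obvious candidate answer.
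The noise can act as a constant drift that lowers $\lambda$ to $1/(e\tau)$.
By the Cameron--Martin formula, this costs $(\lambda-1/(e\tau))^2/(2\sigma^2)$ per unit time in the logarithm of the probability.
Our main result, Theorem \ref{thm:super}, shows that even the power of $\sigma$ in this answer is wrong.
For every fixed $\lambda\tau>1/e$, the cost is of order $1/\sigma$ up to a logarithmic factor.
Theorem \ref{thm:cond} gives the decay rate of the surviving paths, and Theorem \ref{thm:sub} treats the second question.

Previous work on \eqref{eq:0} has concentrated on the mean square.
Appleby, Mao and Riedle \cite{AMR} characterized its asymptotic behaviour.
Ha\v{s}kovec \cite{H} asked how the stability and non-oscillation properties of \eqref{eq:u} carry over to \eqref{eq:0},
and gave sufficient conditions for asymptotic and for monotone decay of the mean square.
Our questions are the pathwise counterpart of the latter problem.

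The closest results on zeros that we know of are those of Appleby and Buckwar \cite{AB},
Appleby and Kelly \cite{AK}, and Gushchin and K\"uchler \cite{GK}.
They study the occurrence of oscillations when the noise is proportional to the \emph{present} state.
In that case, division by a geometric Brownian motion leads to a random delay equation whose coefficient has a fixed sign.
The formal coefficient $\lambda-\sigma\dot B$ in \eqref{eq:0} has no sign, and Theorem \ref{thm:super} depends on this.
Lipshutz \cite{Lip} obtained Freidlin--Wentzell asymptotics for the exit of delay equations from neighbourhoods of stable orbits.
We use the word persistence in the sense of the survey \cite{AS};
the recent paper \cite{BS} concerns a different property, namely that positive solutions stay away from zero in probability.
We are not aware of earlier estimates of the persistence probability for \eqref{eq:0}.

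Section \ref{sec:main} states the theorems and explains where the order $1/\sigma$ comes from.
Sections \ref{sec:lower} and \ref{sec:upper} prove the two bounds above the threshold.
Section \ref{sec:sub} deals with delays at and below the threshold.

\section{Main results}\label{sec:main}

Measuring time in units of $1/\lambda$ replaces $\tau$ by $\lambda\tau$ and $\sigma$ by $\sigma/\sqrt\lambda$.
By linearity, the value of a positive constant initial datum does not affect the zeros. We therefore consider
\begin{equation}\label{eq:main}
   \mathrm{d}w(t)=-w(t-\tau)\d t+\sigma w(t-\tau)\d B_t,\qquad w=1\ \text{ on }[-\tau,0].
\end{equation}
The method of steps gives a unique continuous solution, adapted to the Brownian filtration $(\F_t)$
and with locally bounded second moment \cite{Mao}.
Let $T:=\inf\{t>0: w(t)=0\}$, and define the lower and upper persistence exponents
\[
   \underline\theta:=\liminf_{t\to\infty}\frac{-\log\P(T>t)}{t},\qquad
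   \overline\theta:=\limsup_{t\to\infty}\frac{-\log\P(T>t)}{t}.
\]

\begin{convention}
As in \cite{H}, a tilde marks a delayed argument, so that $\tw(t)=w(t-\tau)$.
The letters $c$ and $C$ stand for positive constants that depend only on $\tau$ and may change from line to line.
The meaning of ``sufficiently small $\sigma$'' also depends on $\tau$.
\end{convention}

\begin{theorem}\label{thm:super}
There is an absolute constant $a>0$ such that, for every $\tau>1/e$ and all sufficiently small $\sigma>0$,
\[
   \frac{c}{\sigma}\le\underline\theta\le\overline\theta\le\frac{|\log\sigma|^{a}}{\sigma}.
\]
\end{theorem}

The surviving paths do not resemble solutions of \eqref{eq:u} with the critical coefficient, which decay at the rate $1/\tau$.
Their decay rate diverges as the noise vanishes. Put
\[
   w^*(t):=\max_{[t-2\tau,t]}w .
\]

\begin{theorem}\label{thm:cond}
Let $\tau>1/e$ and let $\sigma>0$ be sufficiently small. With $a$ as in Theorem \ref{thm:super},
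\[
   \lim_{t\to\infty}\P\Bigl(\,\Bigl|\frac{\tau}{t}\log w^*(t)-\log\sigma\Bigr|\le(a+2)\log|\log\sigma|\ \Big|\ T>t\Bigr)=1 .
\]
\end{theorem}

The following heuristic is not used in the proofs, but it explains both statements. For large $k$, the sawtooth
\[
   v(n\tau+s)=k^{-n}e^{-ks},\qquad 0\le s<\tau,\quad n\in\Z,
\]
solves $\dot v=-\tv$ except at its upward jumps.
If a jump is spread over a time $1/k$, the noise has to supply a drift of order one during that time only, at a cost of order $1/(k\sigma^2)$.
Following the steep descent between the jumps costs about $k$ per unit time, since relative errors grow at rate $k$.
The two costs balance at $k\approx1/\sigma$.

This simple profile cannot itself be used.
A spread-out jump moves to the right from one delay interval to the next, and it leaves behind a region where $v/\tv$ is exponentially small in $k$.
The noise makes it very expensive to keep $w/\tw$ much below $\sigma^2$.
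In Section \ref{sec:upper} we fill this region with a hierarchy of ever steeper teeth, which is the source of the logarithmic factor.

The remaining delays are covered by the next theorem.

\begin{theorem}\label{thm:sub}
Let $\sigma>0$ be sufficiently small. Then
\begin{align*}
   c\,\sigma^{2/3}&\le\underline\theta\le\overline\theta\le C\sigma^{2/3}&&\text{if }\tau=1/e,\\
   e^{-C/\sigma^2}&\le\underline\theta\le\overline\theta\le e^{-c/\sigma^2}&&\text{if }0<\tau<1/e .
\end{align*}
\end{theorem}

The power $2/3$ comes from the double characteristic root of \eqref{eq:u} at the threshold.
The same scaling is known for Lyapunov exponents of randomly perturbed nilpotent systems \cite{PW}.

In all three theorems $\tau$ is fixed, and $t\to\infty$ is taken before $\sigma\to0$.
The constants are not uniform as $\tau\to1/e$.
We do not prove that $\underline\theta=\overline\theta$, and we do not know whether the logarithmic factor in Theorem \ref{thm:super} can be removed.

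\section{Decay of positive paths: Proof of the lower bound in Theorem \ref{thm:super}}\label{sec:lower}

We show that a positive path is unlikely to decay very fast and, for $\tau>1/e$, also unlikely to decay slowly.

\begin{lemma}\label{lem:fast}
Let $\tau>0$. There is $h_0=h_0(\tau)>0$ such that, for all $\sigma>0$, $0<h\le h_0$ and $t\ge2\tau$,
\[
   \P\bigl(T>t,\ w^*(t)\le(e^{-2}h)^{t/\tau}\bigr)\le e^{-t/h}.
\]
\end{lemma}

\begin{proof}
Let $h\le\min\{1,\tau/2\}$. On $\{T>s\}$, optional stopping gives
\[
   0\le\E\bigl[w((s+h)\wedge T)\,\big|\,\F_s\bigr]
   \le w(s)-\P(T>s+h\,|\,\F_s)\int_s^{s+h}\tw ,
\]
because the last integral is $\F_s$-measurable and its integrand is positive.
Put $n:=\lfloor t/h\rfloor-1$. By successive conditioning, for each $s\in[0,h]$,
\[
   \E[\Pi_s;\,T>t]\le1,\qquad\text{where}\quad
   \Pi_s:=\prod_{i=0}^{n-1}\frac{1}{w(s+ih)}\int_{s+ih}^{s+(i+1)h}\tw .
\]
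On $\{T>t\}$ we apply Jensen's inequality to each integral. Since $\log w=0$ on $[-\tau,0]$, we obtain
\begin{align*}
   \frac1h\int_0^h\log\Pi_s\d s
   &\ge n\log h+\frac1{h^2}\int_0^h\int_0^{nh}\bigl(\log w(s+u-\tau)-\log w(s)\bigr)\d s\d u\\
   &= n\log h-\frac1{h^2}\int_0^h\int_{nh+u-\tau}^{nh}\log w(s)\d s\d u
   \ \ge\ n\log h-\Bigl(\frac\tau h-\frac12\Bigr)\log w^*(t).
\end{align*}
Another application of Jensen's inequality, now in $s$, yields
\[
   \E\bigl[w^*(t)^{-(\tau/h-1/2)};\,T>t\bigr]\le h^{-n}\le h^{-t/h}.
\]
By Markov's inequality, the probability in the lemma is at most
$\exp\bigl(\frac th(-2+\frac h\tau+\frac{h}{2\tau}|\log h|)\bigr)$.
This is at most $e^{-t/h}$ for small $h$.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $\tau>1/e$. There are $h_1,C_1>0$, depending only on $\tau$, such that for $0<\sigma\le h\le h_1$ and all sufficiently large $t$,
\[
   \P\bigl(T>t,\ w^*(t)>(C_1h)^{t/\tau}\bigr)\le e^{-cht/\sigma^2}.
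\]
\end{lemma}

\begin{proof}
Fix $\alpha<1$ with $\alpha\tau>1/e$, and put $\mu:=1-\alpha$.
Let $r$ be the fundamental solution of $\dot r=-\alpha\widetilde r$, with $r=0$ on $[-\tau,0)$ and $r(0)=1$.
Since $\alpha\tau>1/e$, it has a first zero $\zeta>\tau$ in $(0,\infty)$, and $0<r\le1$ on $[0,\zeta)$. Put $R:=\zeta+2\tau$.
Let $d$ be the smallest even integer with $d\ge|\log h|$, and let $\ell:=\tau/d$.
We call the intervals $[i\ell,(i+1)\ell]$, $i\ge0$, cells.

\emph{Step 1: the noise in a cell.} For a cell $I$ define, with $0/0:=0$,
\[
   m_I:=\frac{1}{\max_I|\tw|}\ \max_{[s,s']\subset I}\Bigl(\sigma\int_s^{s'}\tw\d B-\mu\int_s^{s'}|\tw|\Bigr)\ge0 .
\]
Condition on the past at the left endpoint of $I$.
Then $f:=\tw/\max_I|\tw|$ is deterministic on $I$, and $f^2\le|f|\le 1$.
By a time change and Brownian scaling, $m_I/\sigma^2$ is stochastically dominated by
\[
   \max_{0\le s\le s'\le\tau/\sigma^2}\bigl(W_{s'}-W_s-\mu(s'-s)\bigr)
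   \le\max_{1\le i\le\lceil\tau/\sigma^2\rceil}\Bigl(\operatorname*{osc}_{[i-1,i]}W+\sup_{s\ge i}\bigl(W_s-W_i-\mu(s-i)\bigr)\Bigr),
\]
where $W$ is a Brownian motion.
The last supremum is exponentially distributed with parameter $2\mu$ and is independent of the oscillation next to it.
Hence the conditional expectation of $e^{\mu m_I/\sigma^2}$ is at most $C\sigma^{-2}$.

Let $\Sigma$ be the sum of $m_I$ over the cells that meet $[0,t)$.
Since $1/\ell\le C|\log\sigma|$ and $h/\sigma^2\ge1/\sigma$, we get for small $h_1$ and $t\ge\tau$
\begin{equation}\label{eq:Sigma}
   \P(\Sigma>ht)\le(C\sigma^{-2})^{t/\ell+1}e^{-\mu ht/\sigma^2}\le e^{-\mu ht/(2\sigma^2)}.
\end{equation}

\emph{Step 2: a pathwise recursion.} From now on assume $T>t$.
If $[s,s']\subset I\cap[0,t]$, then \eqref{eq:main} gives
\begin{equation}\label{eq:cell}
   w(s')+\alpha\int_s^{s'}\tw\le w(s)+m_I\max_I\tw .
\end{equation}
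For $s\in\ell\Z$ with $s\ge-\tau$, put $U(s):=\max_{[s,s+\tau]}w$. Induction over the cells shows that
\begin{equation}\label{eq:forward}
   \max_{[s,s']}w\le U(s)\exp\Bigl(\sum_{I\cap(s+\tau,s')\ne\emptyset}m_I\Bigr),\qquad s+\tau\le s'\le t .
\end{equation}

Fix $s\in\ell\Z$ with $0\le s\le t-R$, and let $m=m(s)$ be the sum of $m_I$ over the cells contained in $[s,s+R]$. Put
\[
   s_0:=s-\tau/2,\qquad F:=me^mU(s_0),\qquad \Phi(u):=\int_{s_0+u}^{s_0+R-\tau}w .
\]
Add up \eqref{eq:cell} from $s_0+u$ to $s_0+R$, drop the positive term $w(s_0+R)$, and use \eqref{eq:forward}. This gives
\[
   \Phi'(u)+\alpha\Phi(u-\tau)\le F,\qquad \tau\le u\le\tau+\zeta .
\]
We multiply by $r(\tau+\zeta-u)$ and integrate by parts.
The boundary terms vanish, since $r(\zeta)=\Phi(\tau+\zeta)=0$, and what remains is
\[
   \alpha\int_0^\tau r(\zeta-u)\Phi(u)\d u\le\zeta F .
\]
On $[0,\tau]$ the function $\Phi$ is positive and decreasing. Therefore
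$\ell\min_{[s,s+\ell]}w\le\Phi(\tau/2)\le CF$.
Applying \eqref{eq:cell} and \eqref{eq:forward} once more, starting from the point where this minimum is attained, we find
\begin{equation}\label{eq:rec}
   U(s+\ell)\le me^m\bigl(Cd\,U(s-\tau/2)+U(s-\tau)\bigr).
\end{equation}

\emph{Step 3: iteration.} We have $me^m\le\frac h2e^{3m/h}$.
For small $h$ we also have $Cdh\le h^{3/4}\le h^{(\tau/2+\ell)/(\tau+\ell)}$.
So \eqref{eq:rec} implies that, for one of the two points $s'\in\{s-\tau/2,\,s-\tau\}$,
\[
   U(s+\ell)\le e^{3m(s)/h}\,h^{(s+\ell-s')/(\tau+\ell)}\,U(s').
\]
We iterate this, starting from the last point of $\ell\Z$ not exceeding $t-R$, until we reach $[-\tau,0]$.
Each step is longer than $\tau/2$, so each cell is counted at most $2R/\tau+1$ times.
Using \eqref{eq:forward} at both ends of the chain, we obtain
\[
   w^*(t)\le e^{C\Sigma/h}\,h^{(t-R-\tau)/(\tau+\ell)}.
\]
The choice of $d$ ensures that $h^{\tau/(\tau+\ell)}\le eh$.
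Thus $\Sigma\le ht$ implies $w^*(t)\le(C_1h)^{t/\tau}$ for large $t$, and \eqref{eq:Sigma} finishes the proof.
\end{proof}

\textbf{Proof of the lower bound in Theorem \ref{thm:super}.}
Apply Lemma \ref{lem:slow} with $h=\sigma$ and Lemma \ref{lem:fast} with $h=e^2C_1\sigma$. For large $t$ this gives
\[
   \P(T>t)\le e^{-ct/\sigma}+e^{-t/(e^2C_1\sigma)},
\]
so that $\underline\theta\ge c/\sigma$.\qed

\section{Positive approximate solutions: Proof of Theorems \ref{thm:super} and \ref{thm:cond}}\label{sec:upper}

For a positive, locally Lipschitz function $v$ we define the relative defect and the backward ratio by
\[
   \beta:=\frac{\dot v+\tv}{\tv},\qquad \rho:=\frac{\tv}{v}.
\]
The first lemma bounds the cost of following $v$. It is a quantitative form of the standard Girsanov argument for tube probabilities.

\begin{lemma}\label{lem:tube}
Let $\sigma\le1/2$, and let $v$ be positive and locally Lipschitz on $[-\tau,\infty)$, with $v=1$ on $[-\tau,0]$.
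Suppose that $[0,t]$ is partitioned into $N$ intervals $I$, each with a number $\rho_I\in[1,(2\sigma)^{-2}]$ such that
$\rho\le\rho_I$ on $I$ and $|I|\le\min\{\tau,1/\rho_I\}$. Then
\[
   -\log\P(T>t)\le\frac{C}{\sigma^2}\int_0^t\beta^2+CN|\log\sigma| .
\]
\end{lemma}

\begin{proof}
The ratio $y:=w/v$ satisfies
\[
   \mathrm{d}y=\rho\bigl((1-\beta)y-\ty\bigr)\d s+\sigma\rho\,\ty\d B_s .
\]
Put $\eta:=\sigma\sqrt{\rho_I}\in[\sigma,1/2]$ on $I$, and $\eta:=0$ at negative times.
Let $S$ be the first exit time from the tube $|y-1|\le\eta$.
Define $u:=((1-\beta)y-\ty)/(\sigma\ty)$ before $S$, and $u:=0$ afterwards.
Then $\sigma|u|\le2\eta+2\widetilde\eta+3|\beta|$. Since $\int_I\eta^2\le\sigma^2$,
\[
   \int_0^tu^2\le\mathcal E:=CN+\frac C{\sigma^2}\int_0^t\beta^2 .
\]
Let $\Q$ be the Girsanov measure under which $\widehat B:=B+\int u$ is a Brownian motion.
The second moment of its density is at most $e^{\mathcal E}$. By the Cauchy--Schwarz inequality,
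\begin{equation}\label{eq:CS}
   \P(A)\ge e^{-\mathcal E}\,\Q(A)^2\qquad\text{for all }A\in\F_t .
\end{equation}

Let $A$ be the event that $y$ stays in the tube and that $|y-1|\le\sigma/2$ at all partition points. It implies $T>t$.
Suppose its conditions hold up to the left endpoint of $I$, and condition on the past at that time.
Until $S$ we have $\mathrm{d}y=\sigma\rho\,\ty\d\widehat B$.
So on $I$, until it exits, $y$ is a $\Q$-Brownian motion run with a deterministic clock of total length at most $9\eta^2/4$.
Such a Brownian motion ends in $[1-\sigma/2,1+\sigma/2]$ with probability at least $c\sigma/\eta\ge c\sigma$.
Independently of the endpoint, its bridge stays within $\eta/2$ of the chord with probability at least $c$.
Hence $\Q(A)\ge(c\sigma)^N$, and \eqref{eq:CS} gives the claim.
\end{proof}

The next lemma is deterministic and holds for every delay.
It shows in particular that $\dot v=-(1-\beta)\tv$ can have a positive solution with a periodic $\beta$ of arbitrarily small mean square.
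The coefficient $1-\beta$ changes sign, so the oscillation criteria for nonnegative coefficients \cite{GL} do not apply.
The construction refines a pattern near an interface, in the spirit of the branched microstructures of Kohn and M\"uller \cite{KM}.

\begin{lemma}\label{lem:constr}
There is an absolute constant $b$ with the following property.
Let $\tau>0$, let the integer $q$ be sufficiently large in terms of $\tau$, and put $K:=2^q$.
Then there is a positive, locally Lipschitz function $v$ on $\R$, with $v(\cdot+P)=\gamma v$ for some $P>0$ and $\gamma\in(0,1)$, such that:
\begin{enumerate}
\item[(i)] $[0,P]$ can be partitioned into at most $q^bKP$ intervals $I$, each with a number $\rho_I\in[K,CK^2]$
such that $\rho\le\rho_I$ on $I$ and $|I|\le1/\rho_I$;
\item[(ii)] $\int_0^P\beta^2\le q^bP/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} Put
\[
   D:=q^3,\quad J:=DK,\quad M:=(q+1)D,\quad \kappa:=M^3,\quad k_l:=K\kappa^l,\quad p_l:=K(M\kappa)^{l+1}.
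\]
Let $L$ be the largest integer with $p_L\le K^2$, and write $p:=p_L$. Define
\[
   c_l:=1/p_l\quad(0\le l<L),\qquad c_L:=p^{-1}\log(p/k_L).
\]
For large $q$ we have $1\le L\le q$, $p\ge K^2/(M\kappa)$, $2\kappa^L\le K$, $2M^L\le K^{1/4}$ and $c_l\le q/p_l$. Moreover,
\begin{equation}\label{eq:par}
   M^lk_lc_{l-1}=1,\qquad c_l\le\frac{q}{M\kappa}\,c_{l-1}\qquad(1\le l\le L).
\end{equation}

\emph{Step 2: pieces and teeth.}
A \emph{piece} $\pi$ has a level $l\in\{0,\dots,L\}$ and a rate $k_\pi\in[k_l,ek_l]$.
It is alive for a set of consecutive integers $n$, called generations.
In each of them it has a corner $x_\pi(n)$ and a height $H_\pi(n)$, which evolve by
\begin{equation}\label{eq:evol}
   x_\pi(n)=x_\pi(n-1)+\tau+c_l,\qquad H_\pi(n)=\frac{e^{-k_\pi c_l}}{k_\pi}\,H_\pi(n-1).
\end{equation}
Its \emph{tooth} in generation $n$ is the function
\[
   v_{\pi,n}(t):=H_\pi(n)\,\varphi_\pi\bigl(t-x_\pi(n)\bigr),\qquad
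   \varphi_\pi(y):=\begin{cases}e^{-k_\pi y},&y\ge0,\\ (1+p_ly)_+,&y<0,\ l<L,\\ e^{py},&y<0,\ l=L.\end{cases}
\]
We set $v_{\pi,n}:=0$ if $\pi$ is not alive in generation $n$.
The rising part of a tooth is called its \emph{ramp} if $l<L$, and its \emph{foot} if $l=L$.

The pieces form a tree.
The root has level $0$ and rate $K$, and it is alive for all $n\in\Z$.
Its corner is $X_n:=n(\tau+c_0)$, and its height in generation $0$ is $1$.
A piece $\pi$ of level $l<L$ has one new child $\chi$, of level $l+1$, in each generation $n$ of its life, including the first. At birth,
\[
   x_\chi(n):=x_\pi(n)-2c_l,\qquad H_\chi(n):=H_\pi(n)/\kappa .
\]
The \emph{index} of this child is the age of $\pi$ in generation $n$, counted from $0$; for children of the root it is $n$.
The \emph{rank} of the child is the largest $j\le q$ such that $2^j$ divides its index.
A child of rank $j$ has rate $k_{l+1}e^{1-j/q}$.
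It lives for $D2^j$ generations, unless its parent dies earlier, in which case it dies with its parent.

A piece has at most $D$ living children of each rank.
So each generation has at most $M^l$ teeth of level $l$, and at most $K^{1/4}$ teeth in all.
If $\chi$ is a child of age $A$ of a piece $\pi$ of level $l$, then by \eqref{eq:evol}
\begin{equation}\label{eq:child}
   0<x_\pi(n)-x_\chi(n)\le(A+2)c_l,\qquad H_\chi(n)\le e^{-A-1}H_\pi(n),\qquad k_\chi\ge2k_\pi .
\end{equation}
Since $A<J$ and $Jc_0\to0$ as $q\to\infty$, all corners and ramps of generation $n$ lie in $[X_n-\tau/4,X_n]$. We define
\[
   V_n:=\sum_\pi v_{\pi,n},\qquad v:=\sum_{n\in\Z}V_n .
\]
On $[X_n,X_{n+1}]$, compare a tooth of generation $n'$ with the root tooth of generation $n$.
The ratio is at most $(Ke^{-K\tau})^{n-n'}$ if $n'<n$, and at most $e^{2K\tau-p(n'-n-3/2)\tau}$ if $n'\ge n+2$. Hence
\begin{equation}\label{eq:tails}
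   \sum_{n'\ne n,\,n+1}V_{n'}\le e^{-K\tau/2}\,v\qquad\text{on }[X_n,X_{n+1}],
\end{equation}
and $v$ is finite, positive and locally Lipschitz.
The tree is invariant under the shift $n\mapsto n+K$.
So $v(\cdot+P)=\gamma v$ with $P:=K(\tau+c_0)$ and some $\gamma<1$.
Below, a quantity \emph{per generation} means its total over one period divided by $K$.

\emph{Step 3: dying teeth are negligible.} To each tooth we attach the \emph{tent}
\[
   E_{\pi,n}(t):=H_\pi(n)\min\{e^{py},e^{-k_\pi y}\},\qquad y=t-x_\pi(n).
\]
We claim that, for a piece of level $l$,
\begin{equation}\label{eq:tent}
   E_{\pi,n}\le2\kappa^{L-l}V_n\le KV_n .
\end{equation}
If $l=L$ or $y\ge0$, the tent equals the tooth. Otherwise, let $\chi$ be the child born in generation $n$. By \eqref{eq:par},
\begin{equation}\label{eq:cover}
   v_{\chi,n}\ge H_\pi(n)/(2\kappa)\qquad\text{for }-2c_l\le y\le0 ,
\end{equation}
while $E_{\pi,n}\le\kappa E_{\chi,n}$ for $y<-2c_l$. Downward induction on $l$ proves \eqref{eq:tent}.

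Now let $n$ be the last generation of a piece $\chi$.
Then $\chi$ equals, or descends from, a piece $\pi$ of some level $l\ge1$ and rank $j$ that has reached the age $D2^j-1$.
Suppose that $E'$ is a tent with height $H'$ and rate $k'\le k_\chi$, whose corner $x'$ lies to the left of the corner and of any ramp of $v_{\chi,n}$.
The definitions then give
\begin{equation}\label{eq:comp}
   v_{\chi,n}\le\frac{H_\chi(n)}{H'}\,e^{k'(x_\chi(n)-x')}E'\qquad\text{on }\R .
\end{equation}
If $j=q$, take for $E'$ the tent of the root in generation $n-1$.
By \eqref{eq:child}, the factor in \eqref{eq:comp} is at most $e^{-J+2K\tau}$.

If $j<q$, take $E':=E_{\pi',n}$, where $\pi'$ is the sibling of $\pi$ born $2^j$ generations before $\pi$.
This sibling exists and has rank at least $j+1$.
It is therefore still alive, and $k_{\pi'}\le e^{-1/q}k_\pi$.
Its corner lies at distance $2^j(c_{l-1}-c_l)$ to the left of $x_\pi(n)$.
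The corner and ramp of $\chi$ lie within $4D2^jc_l\le2^jc_{l-1}/2$ of $x_\pi(n)$.
So \eqref{eq:comp} applies, with $k'(x_\chi(n)-x')\le2^j$.
The birth height of $\pi'$ exceeds that of $\pi$, and no height falls by more than a factor $e^{3q}$ in one generation. Hence
\[
   \frac{H_\chi(n)}{H'}\le\frac{H_\pi(n)}{H_{\pi'}(n)}\le\exp\Bigl(3q2^j-\frac{D2^j-1}{q}\Bigr).
\]

In both cases the factor in \eqref{eq:comp} is at most $e^{-q^2/2}$.
By \eqref{eq:tent} we get $v_{\chi,n}\le Ke^{-q^2/2}(V_{n-1}+V_n)$.
Thus the sum $v_\dagger$ of the last teeth of all pieces satisfies
\begin{equation}\label{eq:dead}
   v_\dagger\le K^{-1}v .
\end{equation}

\emph{Step 4: where the teeth are visible.}
To a tooth $v_{\chi,n}$ of level $l\ge1$, with parent $\pi$, we assign the \emph{zone}
\[
   \bigl[x_\chi(n)-c_l,\ x_\pi(n)+q^2/k_l\bigr].
\]
Its length is at most $(J+3)c_{l-1}+q^2/k_l$.
To the right of the zone, \eqref{eq:child} gives $v_{\chi,n}\le e^{-q^2/2}V_n$.
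To the left of the zone the tooth vanishes, unless it has a foot.

We estimate all feet together. Let $f$ be their sum, each taken to be zero to the right of its corner, and put
\[
   G:=\max_{\pi,n}\log E_{\pi,n}.
\]
This function is continuous and piecewise linear, and each of its slopes is either $p$ or some $-k_\pi$.
The descending side of a tent other than a root tent can attain the maximum only between its own corner and the corner of its parent.
By \eqref{eq:par} and \eqref{eq:child}, the total descent of $G$ per generation is therefore at most
\[
   K(\tau+c_0)+\sum_{l=1}^LM^l\,ek_l\,(J+2)c_{l-1}\le Cq^4K .
\]
Over a period $G$ decreases, so its total ascent obeys the same bound.
Thus the set $\{\dot G=p\}$ has measure at most $Cq^4K/p$ per generation.

Along a foot, $\log v_{\chi,n}-G$ is nonpositive and nondecreasing, and it has slope at least $p$ wherever $\dot G<0$.
So the part of the foot where $\log v_{\chi,n}\ge G-q^2$ is an interval, which meets $\{\dot G<0\}$ in a set of measure at most $q^2/p$.
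Let $\Omega$ be the union of these intervals. Per generation, $\Omega$ has at most $M^L$ components, and
\begin{equation}\label{eq:Omega}
   |\Omega|\le Cq^4K/p .
\end{equation}
Since $e^G\le Kv$ by \eqref{eq:tent}, estimate \eqref{eq:tails} gives
\begin{equation}\label{eq:feet}
   f\le K^{-2}v\qquad\text{outside }\Omega .
\end{equation}

\emph{Step 5: proof of (i).}
Let $\pi$ be a piece of level $l$ that is alive in generations $n-1$ and $n$, and write $y=t-x_\pi(n)$.
The delayed tooth $\tv_{\pi,n-1}$ has its corner at $y=-c_l$. By \eqref{eq:evol},
\begin{equation}\label{eq:exact}
   \tv_{\pi,n-1}=k_\pi v_{\pi,n}=-\dot v_{\pi,n}\qquad\text{for }y>0 .
\end{equation}
Now let $y<0$. If $l<L$, then $\tv_{\pi,n-1}$ vanishes for $y<-2c_l$.
So \eqref{eq:cover} gives $\tv_{\pi,n-1}\le Ck_{l+1}v_{\chi,n}$, where $\chi$ is the child born in generation $n$.
If $l=L$, the identity $e^{pc_L}=p/k_L$ gives
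\begin{equation}\label{eq:footratio}
   \tv_{\pi,n-1}\le Cp\,v_{\pi,n}\quad\text{for }y<0,\qquad
   \tv_{\pi,n-1}\ge p\,v_{\pi,n}\quad\text{for }y<-c_L .
\end{equation}
We sum over all teeth and absorb $\tv_\dagger$ by means of \eqref{eq:dead}, which yields
\[
   \tv\le C\sum_{\pi,n}k_\pi v_{\pi,n}+Cpf .
\]
Combined with Step 4, this gives a constant $C_0\ge1$ such that $\rho\le C_0p$ everywhere,
and $\rho\le C_0k_l$ outside $\Omega$ and the zones of levels greater than $l$.

Subdivide $[0,P]$ with mesh at most $1/(C_0K)$.
Subdivide each zone of level $l$ with mesh at most $1/(C_0k_l)$, and each component of $\Omega$ with mesh at most $1/(C_0p)$.
Let $I$ be an interval of the common refinement.
Put $\rho_I:=C_0p$ if $I\subset\Omega$.
Otherwise put $\rho_I:=C_0k_l$, where $l$ is the largest level of a zone containing $I$, or $l=0$ if there is none.
By \eqref{eq:par} and \eqref{eq:Omega}, the number of intervals needed per generation is at most
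\[
   CK+C\sum_{l=1}^L(J+q^2M^l)+Cq^4K\le Cq^4K .
\]
This proves (i).

\emph{Step 6: proof of (ii).}
We have $\beta=\sum_{\pi,n}g_{\pi,n}/\tv$, where $g_{\pi,n}:=\dot v_{\pi,n}+\tv_{\pi,n-1}$. There are three kinds of terms.

\emph{Deaths.} By \eqref{eq:dead}, the terms in which $\pi$ is alive in generation $n-1$ but not in $n$ add up to at most $K^{-1}$.

\emph{Surviving pieces.} Let $\pi$, of level $l$, be alive in both generations.
By \eqref{eq:exact}, $g_{\pi,n}=0$ for $y>0$.
On $-c_l<y<0$ we have $0\le\dot v_{\pi,n}\le p_lH_\pi(n)\le(p_l/k_l)\tv_{\pi,n-1}$.
For $y<-c_l$ we have $0\le\dot v_{\pi,n}\le\tv_{\pi,n-1}$, by \eqref{eq:footratio} if $l=L$ and trivially otherwise.
So the restriction of $g_{\pi,n}/\tv$ to $-2c_l<y<0$, which we call a \emph{front term}, has squared $L^2$ norm at most $Cq\,p_l/k_l^2$.
The parts with $y<-2c_l$ occur only for $l=L$, and they add up to at most $2\widetilde f/\tv\le2$.
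By \eqref{eq:Omega} and \eqref{eq:feet}, the square of this sum has integral at most $Cq^4M\kappa/K$ per generation.

\emph{Births.} Let $\chi$, of level $l$, be born in generation $n$.
Let $\pi$, of level $l'<l$, be its nearest ancestor that was alive in generation $n-1$. Then
\[
   H_\chi(n)=\kappa^{l'-l}H_\pi(n)\le H_\pi(n-1)/k_l .
\]
By \eqref{eq:par}, the corner and ramp of $v_{\chi,n}$ lie in $[x_\pi(n)-\frac52c_{l'},\,x_\pi(n)-2c_{l'}]$.
Let $\chi'$ be the child of $\pi$ born in generation $n-1$. The corner of $\tv_{\chi',n-1}$ is $x':=x_\pi(n)-3c_{l'}$.
Write $y=t-x_\chi(n)$. By \eqref{eq:cover}, for $t\ge x'$,
\[
   \tv\ge\tv_{\chi',n-1}+\tv_{\pi,n-1}\ge\frac{H_\pi(n-1)}{2\kappa}\,e^{-k_\pi y_+},
   \qquad\text{so}\qquad
   \frac{|g_{\chi,n}|}{\tv}\le\frac{2\kappa}{k_l}\,|\varphi_\chi'(y)|\,e^{k_\chi y_+/2}.
\]
We call this restriction to $t\ge x'$ a front term as well. Its squared $L^2$ norm is at most $C\kappa^2p_l/k_l^2$.
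For $t<x'$ only a foot can contribute.
There we use $p(x_\chi(n)-x')\ge pc_{L-1}/2=M\kappa/2$ and \eqref{eq:tent} to get
\[
   |g_{\chi,n}|\le pe^{-M\kappa/2}\widetilde E_{\chi',n-1}\le K^{-2}\widetilde V_{n-1}.
\]
These parts contribute at most $K^{-1}$ to $|\beta|$.

It remains to add up the front terms.
Since $\kappa=M^3$, we have $M^{2l}p_l/k_l^2=M\kappa/K$ for every $l$.
By the triangle inequality, the sum of the front terms of generation $n$ has squared $L^2$ norm at most $Cq^2M\kappa^3/K$.
This sum vanishes to the left of $X_n-\tau/2$, and its modulus is at most $Ke^{-K(t-X_n)}$ to the right of $X_n$.
Thus different generations have disjoint supports, up to an error in $\beta$ of at most $K^{-1}$.
Altogether, $\int\beta^2\le Cq^2M\kappa^3/K$ per generation.
Since $M$ and $\kappa$ are fixed polynomials in $q$, this proves (ii).
\end{proof}

\textbf{Proof of Theorem \ref{thm:super}.}
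Only the upper bound remains.
Let $K=2^q$ be the largest power of two with $CK^2\le(2\sigma)^{-2}$, where $C$ is the constant in Lemma \ref{lem:constr}(i).
Take $v$ from that lemma, and multiply it by a constant so that $v\ge1$ on $[-\tau,0]$.
The function $\min\{v(t),e^{t_+}\}$ equals $1$ on $[-\tau,0]$ and equals $v$ for large $t$.
Its backward ratio is at most $(2\sigma)^{-2}$ everywhere.
So Lemma \ref{lem:tube} applies to it, and the initial stretch adds only a cost independent of $t$. We obtain
\[
   \overline\theta\le Cq^b\Bigl(\frac1{K\sigma^2}+K|\log\sigma|\Bigr)\le\frac{|\log\sigma|^{b+2}}{\sigma}
\]
for small $\sigma$. The theorem follows with $a:=b+2$.\qed

\medskip

\textbf{Proof of Theorem \ref{thm:cond}.}
Write $\Lambda:=|\log\sigma|$.
By Theorem \ref{thm:super}, $\P(T>t)\ge\exp(-2t\Lambda^a/\sigma)$ for large $t$.
Apply Lemma \ref{lem:fast} with $h=\sigma\Lambda^{-a-1}$ and Lemma \ref{lem:slow} with $h=\sigma\Lambda^{a+1}$.
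For small $\sigma$ and large $t$ they give
\[
   \P\bigl(T>t,\ w^*(t)^{\tau/t}\notin[\sigma\Lambda^{-a-2},\sigma\Lambda^{a+2}]\bigr)\le2\exp(-ct\Lambda^{a+1}/\sigma).
\]
Once $c\Lambda>2$, the right-hand side is $o(\P(T>t))$ as $t\to\infty$.\qed

\section{Critical and short delays: Proof of Theorem \ref{thm:sub}}\label{sec:sub}

In this section $\tau\le1/e$. We put
\[
   z(s):=e^sw(\tau s),\qquad \delta:=1-e\tau\in[0,1),\qquad \eps:=e\sigma\sqrt\tau .
\]
The delay is now $1$, and $\mathrm{d}z=(z-\tz)\d s+\tz\,(\delta\d s+\eps\d W_s)$ for a Brownian motion $W$.
The functionals
\[
   X(s):=2\int_0^1(1-u)z(s-u)\d u,\qquad Y(s):=z(s)-\int_{s-1}^sz
\]
have the initial values $X(0)=2/e$ and $Y(0)=1/e$, and they satisfy
\begin{equation}\label{eq:XY}
   \dot X=2Y,\qquad \mathrm{d}Y=\tz\,(\delta\d s+\eps\d W_s).
\end{equation}
Set $X:=X(0)$ at negative times. For $s\ge0$ up to the first zero of $z$ we have
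\begin{equation}\label{eq:zbound}
   Y(s)+\tfrac12X(s)\le z(s)\le Y(s)+X(s)+X(s-\tfrac12).
\end{equation}
In particular, $z$ cannot vanish before $Y$ does.

\begin{lemma}\label{lem:survive}
For small $\sigma$ we have $\overline\theta\le C\eps^{2/3}$ if $\delta=0$, and $\overline\theta\le e^{-c/\eps^2}$ if $\delta>0$.
\end{lemma}

\begin{proof}
Fix $N\ge2$, and put $y_j:=2^j/e$ and $S_0:=0$.
Stage $j$ starts at time $S_j$, with $Y(S_j)=y_j$, and ends at the first exit time $S_{j+1}$ of $Y$ from $(y_j/2,2y_j)$.
We call it successful if $Y$ exits at the top and $S_{j+1}-S_j\le N$.
Suppose that all earlier stages were successful.
Then $X$ is increasing and at most $10Ny_j$ up to time $S_{j+1}\wedge(S_j+N)$. So \eqref{eq:XY} and \eqref{eq:zbound} give
\begin{equation}\label{eq:stage}
   \tfrac12(s-S_j-1)_+\le\tz(s)/y_j\le22N,\qquad S_j\le s\le S_{j+1}\wedge(S_j+N).
\end{equation}
All probabilities below are conditional on the past at time $S_j$.

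Let $\delta=0$, and take $N:=\eps^{-2/3}$. Then $Y/y_j$ is a time-changed Brownian motion started at $1$.
By \eqref{eq:stage}, its clock runs at speed at most $C/N$, and it exceeds $1/20$ by time $S_j+N$ unless the stage has ended.
With probability $c>0$, the Brownian motion leaves $(1/2,2)$ at the top at a clock time in $[1/40,1/20]$.
In that event the stage is successful and lasts at least $cN$.
Hence $\P(T>cNn)\ge c^n$ for all $n$, and $\overline\theta\le C/N$.

Let $\delta>0$, and take a fixed $N$ with $\delta(N-1)^2\ge8$.
On the interval in \eqref{eq:stage}, the martingale part of $Y/y_j$ has quadratic variation at most $C\eps^2$.
It therefore stays in $[-1/4,1/4]$ with probability at least $1-2e^{-c/\eps^2}$.
The drift part increases at speed at most $22N$, and it reaches $2$ by time $S_j+N$ unless the stage has ended.
So, with that probability, the stage is successful and lasts at least $c$.
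Hence $\P(T>cn)\ge(1-2e^{-c/\eps^2})^n$ for all $n$.
\end{proof}

\begin{lemma}\label{lem:die}
There are absolute constants $N_0,\eta>0$ with the following property.
Let $N\ge N_0$, $\eps^2N^3\le\eta$ and $s_0\ge0$.
Conditionally on any past up to time $s_0$ in which $z$ is positive, $z$ has a zero in $[s_0,s_0+7N]$ with probability at least
\[
   c\exp\bigl(-7N(\delta+N^{-2})^2/\eps^2\bigr).
\]
\end{lemma}

\begin{proof}
Translate time so that $s_0$ becomes $-2$.
Let $\Q$ be the Girsanov measure that replaces $\delta$ in \eqref{eq:XY} by $0$ on $[-2,0]$, and by $-1/(2N^2)$ on $[0,2\pi N]$.
By the argument for \eqref{eq:CS}, it suffices to show that $z$ has a zero in $[-2,2\pi N]$ with $\Q$-probability at least $c$.

On each of $[-2,-1]$ and $[-1,0]$, the process $Y$ is conditionally a Brownian motion with a deterministic clock.
With probability at least $c$, whatever its starting point, its maximal modulus on the interval is at most twice its final modulus.
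Indeed, by scaling and symmetry we may assume that the clock has length $1$ and the starting point is nonnegative.
It is then enough that the increment stays in $[-2,2]$ and ends above $1$.
Hence
\[
   \max_{[-2,0]}|Y|\le4|Y(0)|
\]
with $\Q$-probability at least $c$. We work on this event, and we may assume that $z$ is still positive at time $0$.

Put $A:=(X(0)^2+4N^2Y(0)^2)^{1/2}>0$. Then $|Y|\le2A/N$ and $X\le2A$ on $[-2,0]$.
Let $S$ be the first time $s\ge0$ at which $z=0$, or $X=3A$, or $|Y|=3A/N$, or $s=2\pi N$.
By \eqref{eq:zbound}, we have $0\le z\le9A$ on $[-1,S]$.
Since $X$ is an average of translates of $z$, it follows that $|\int_0^s(\tz-X)|\le9A$ for $s\le S$. Therefore
\[
   Y(s)=Y(0)-\frac1{2N^2}\int_0^sX+\xi(s),\qquad
   \E_\Q\Bigl[\max_{[0,S]}\xi^2\Bigr]\le C\bigl(N^{-4}+\eps^2N\bigr)A^2 ,
\]
where the expectation is conditional on the past at time $0$.
If $N_0$ is large and $\eta$ is small, then $|\xi|\le A/(100N)$ on $[0,S]$ with conditional probability at least $1/2$.
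Solving $\dot X=2Y$ gives
\[
   X(s)=X(0)\cos\frac sN+2NY(0)\sin\frac sN+2\int_0^s\cos\Bigl(\frac{s-u}N\Bigr)\xi(u)\d u .
\]
On the event just described, $X$ differs on $[0,S]$ by less than $A/7$ from a sinusoid of amplitude $A$ and period $2\pi N$.
Differentiating the formula also gives $|Y|<A/N$ there.
So neither $X=3A$ nor $|Y|=3A/N$ holds at time $S$.
The case $S=2\pi N$ is impossible as well, because $X\ge0$ on $[0,S]$. Hence $z(S)=0$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:sub}.}
The upper bounds are those of Lemma \ref{lem:survive}.
Applying Lemma \ref{lem:die} on consecutive intervals of length $7N$ gives
\[
   \underline\theta\ge\frac cN\exp\bigl(-7N(\delta+N^{-2})^2/\eps^2\bigr).
\]
For $\delta=0$, the choice $N:=(\eta/\eps^2)^{1/3}$ yields $\underline\theta\ge c\sigma^{2/3}$.
For $\delta>0$, the choice $N:=N_0$ yields $\underline\theta\ge e^{-C/\sigma^2}$.\qed

\end{document}
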